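# Converging to a Shortest Path in Quadratically Many Moves: Tight Bounds for FALCONS and an Optimal Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

FALCONS is a real-time search method that is known to converge to a shortest path in finite, safely explorable domains with admissible heuristic values. We determine how long this takes and then reduce the time to the optimum. With n states, unit costs and integer heuristic values, FALCONS needs Θ(n²) trials and Θ(n³) moves in the worst case. With arbitrary positive costs, no function of n bounds the number of moves of either FALCONS or LRTA\*. Our variant, T-FALCONS, has the same assumptions, lookahead one, and a constant number of values per state. It converges to an exact shortest path within n trials and 4n² moves, for all positive real costs and even if actions cannot be undone. If it is given n and the largest start or goal distance D, a different parameter setting achieves O(n²) moves and O(nD) travel cost simultaneously. No method with lookahead one can improve these worst-case bounds by more than constant factors, even with randomization and unlimited memory.

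## Introduction

A real-time search method inspects the neighborhood of its current state, updates some stored values, and acts. Learning Real-Time A\* (LRTA\*) finds a shortest path in this way when it repeats a task often enough (Korf 1990). Furcy and Koenig (2000) introduced FALCONS, which selects successors by their f-values. They proved that its trials terminate and converge to a shortest path, and they observed that it converges faster than LRTA\* in undirected domains with unit costs. Their theorems give no rate. They left open both the problem of bounding the travel cost to convergence and that of making the successor-selection rule sensitive to action costs.

Later work combined FALCONS with other methods empirically (Furcy & Koenig 2001), proved convergence for families of methods (Bulitko & Lee 2006), and gave lower bounds on state revisits (Sturtevant & Bulitko 2016). Quadratic bounds on the number of moves are known for unit costs, including bounds for learning optimal paths (Koenig & Simmons 1993). For other costs, the underlying argument gives bounds that grow with the ratio of the largest to the smallest cost. SLA\* (Shue & Zamani 1993) and RIBS (Sturtevant, Bulitko, & Björnsson 2010) find a shortest path in one trial, RIBS with quadratically many moves, but both backtrack and thus need reversible actions. Time-bounded search can handle irreversible actions (Hernández, Baier, & Asín 2016), but it maintains a global search tree and expands states far from the agent. We know of no earlier method with lookahead one and constant memory per state that converges in directed domains within a number of moves independent of the costs.

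We address both open problems. First, we give matching upper and lower bounds for FALCONS with integer costs and values. For unit costs, its worst case is a factor of order n worse than that of LRTA\*. The gap between the bounds shrinks to a logarithm if the domain is also undirected and the values are consistent. Second, and this is our main result, we present T-FALCONS (FALCONS with Tolls), which converges within n trials and 4n² moves under the original assumptions. Given n, it can instead come within any constant factor greater than one of the standard travel-cost bound of LRTA\*. Its number of moves then depends logarithmically on the cost ratio, whereas that of LRTA\* can depend on it linearly.

## Definitions

The domain is a directed graph with n states, a start state $s_{start}$, and a different goal state $s_{goal}$. We write $succ(s)$ and $pred(s)$ for the successors and predecessors of s, $c(s,t)>0$ for the action costs, and $c_{min}$ for the smallest of them. The distance from the start to s is $sd(s)$, and the distance from s to the goal is $gd(s)$. Let $C:=gd(s_{start})$, and let D be the largest finite start or goal distance.

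The values $g(s)$ and $h(s)$ are *admissible* if $0\le g\le sd$ and $0\le h\le gd$. Admissible values are *consistent* if every action $(s,t)$ satisfies $g(t)\le g(s)+c(s,t)$ and $h(s)\le c(s,t)+h(t)$. The total errors of the initial values $h_0$ and $g_0$ are

$$E:=\sum_s (gd(s)-h_0(s)),\qquad G:=\sum_{s:\,sd(s)<\infty}(sd(s)-g_0(s)).$$

Both are at most nD. We abbreviate the current value of $h(s_{start})$ by H and set

$$f(s):=\max(g(s)+h(s),\,H).$$

A successor t of s is *greedy* if it minimizes $c(s,t)+h(t)$.

A *step* consists of the computation in one state and the move that follows it, if any. A *trial* begins at the start and ends when the goal is reached. Values are kept between trials. A trial is *quiet* if it ends without changing any h-value, and a *run* consists of all trials up to and including the first quiet one. Lemma 1 shows that a quiet trial signals convergence. The *travel cost* is the sum of the costs of the moves.

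## Assumptions

As in (Furcy & Koenig 2000), the initial values are admissible and the domain is safely explorable, meaning that all goal distances are finite. We discard actions that lead from a state to itself. Each state has a fixed ordering of its successors for resolving final ties.

A method with *lookahead one* sees the actions into and out of its current state, their costs, and the neighboring states with their stored values. Our methods write only to the current state and a constant number of registers. We assume integrality, consistency or undirectedness only where we say so.

## Learning Real-Time A\* and FALCONS

LRTA\* raises $h(s)$ to $\min_t(c(s,t)+h(t))$ if this is larger, and moves to a greedy successor. We recall the standard analysis as a benchmark. Each move costs at most the resulting drop in h-value, so a trial costs at most C plus the increases of the h-values during it. The last h-value to change in a trial becomes at least the remaining travel cost, and hence exact. A run therefore has at most n trials and travel cost at most $nC+E$.

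Figure 1 shows FALCONS. By the triangle inequality, every term in its updates is a lower bound on the distance being estimated. Thus its values remain admissible. If they are consistent, then the third term of each update has no effect and they remain consistent.

> 1. $s:=s_{start}$.
> 2. If $s\ne s_{goal}$, select a successor $s'$ with the smallest $f(s')$. Break ties by the smallest $c(s,s')+h(s')$ and then by the fixed ordering.
> 3. If $s\neq s_{start}$, then
> $g(s):=\max\big(g(s),\ \min_{t\in pred(s)}(g(t)+c(t,s)),\ \max_{t\in succ(s)}(g(t)-c(s,t))\big)$.
> If $s\neq s_{goal}$, then
> $h(s):=\max\big(h(s),\ \min_{t\in succ(s)}(c(s,t)+h(t)),\ \max_{t\in pred(s)}(h(t)-c(t,s))\big)$.
> 4. If $s=s_{goal}$, end the trial. Otherwise set $s:=s'$ and go to 2.

*Figure 1: FALCONS*

We state the first lemma so that it also covers our variant.

**Lemma 1** *Consider a method that keeps its g- and h-values admissible, changes them only in its current state, never decreases h-values, and raises them at least as much as the rule of LRTA\* would. Suppose that it selects successors like FALCONS until the first change of an h-value in each trial.*

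*(i) Until that change, it visits no state twice, and on reaching s with travel cost ℓ in the trial it satisfies $\ell+h(s)\le H$.*

*(ii) A quiet trial follows a shortest path, and all later trials repeat it.*

*Proof.* The inequality holds at the start. Suppose that it holds at $s\ne s_{goal}$ and that the step leaves $h(s)$ unchanged. Every greedy successor t then satisfies

$$g(t)+h(t)\le \ell+c(s,t)+h(t)\le \ell+h(s)\le H.$$

Hence $f(t)=H$, the smallest possible f-value, and the method moves to the first greedy successor in the ordering. This preserves the inequality and leads to a strictly smaller h-value, which proves (i).

In a quiet trial, summing $h(s)\ge c(s,s')+h(s')$ shows that each h-value on the path is at least the remaining travel cost. By admissibility, these values are exact and the path is a shortest one. Exact values cannot change, and the moves depended only on h-values. The next trial is therefore the same. ∎

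## The Convergence Speed of FALCONS

The following theorems quantify the termination and convergence of FALCONS.

**Theorem 1** *If all costs and initial values are integers, then a run of FALCONS has at most $E+1=O(nD)$ trials and at most $n(2E+G+1)=O(n^2D)$ moves.*

**Theorem 2** *Let $q\ge3$ and $R\ge1$ be integers and $r:=\lfloor (q-1)R/2\rfloor$. There are two directed domains with $n=2q+5$, costs in $\{1,R\}$, consistent integer initial values, and $D=\Theta(nR)$ such that, for all successor orderings:*

*(i) In the first domain, FALCONS begins with $qr=\Omega(nD)$ suboptimal trials, each with more than 2q moves. LRTA\* makes at least 2r moves.*

*(ii) In the second domain, the first trial of FALCONS alone has at least $q^2r=\Omega(n^2D)$ moves.*

**Theorem 3** *In undirected domains with unit costs and consistent integer initial values, a run of FALCONS has at most $1+4n(1+\ln D)$ trials and $O(nD\log(2D))$ moves.*

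For R = 1, Theorems 1 and 2 give Θ(n²) trials and Θ(n³) travel cost. For q = 3, Theorem 2 gives domains with eleven states in which both FALCONS and LRTA\* make arbitrarily many moves.

**FALCONS learns at least once every n moves (Theorem 1):** Every trial that is not quiet increases an h-value by at least one. At most $E+G$ steps change any value.

Consider a step from s to $s'$ that changes no value, and let t be a greedy successor of s. Then $h(s)\ge c(s,t)+h(t)$ and $g(s)\ge g(t)-c(s,t)$, where the latter follows from admissibility if s is the start. Thus $f(s')\le f(t)\le f(s)$. If $f(s')=f(s)$, then the tie-breaking rule makes $s'$ greedy, and so $h(s')<h(s)$. In either case, the pair $(f,h)$ of the current state decreases lexicographically.

A block of consecutive such steps within a trial therefore has at most $n-1$ moves. There are at most $(E+G)+(E+1)$ maximal blocks. Adding the steps that change values gives the bound. ∎

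**FALCONS can postpone learning (Theorem 2):** We describe the domains with all costs and values divided by R, and write $\varepsilon:=1/R$. The first domain has the following actions:

- a corridor $p_0\to p_1\to\dots\to p_q$, where $p_0$ is the start;
- a cycle $x_0\to x_1\to\dots\to x_{q+1}\to x_0$, where $x_{q+1}$ is the goal;
- a trap $p_q\to a\to p_q$;
- a shortcut $p_q\to y\to x_3$;
- an *exit* $p_q\to x_1$.

The two actions of the trap cost ε, and all others cost 1. In the second domain, the exit leads to $p_0$ instead. In both, the shortest path uses y and costs 2q. Table 1 gives the initial values, which are consistent.

| state | $p_i$ | $a$ | $y$ | $x_i$ |
|---|---|---|---|---|
| $g_0$ | $i$ | $q+\varepsilon$ | $q+1$ | $i$ |
| $h_0$ | $q+1-i$ | $1-\varepsilon$ | $q-1$ | $q+1-i$ |

*Table 1: Initial Values for Theorem 2*

State $x_0$ is never visited, and every other state s except the start has a predecessor t with $g(s)=g(t)+c(t,s)$. Hence no g-value ever changes. The h-values of y and the $x_i$ are exact. Since $H\ge q+1$, the state that the exit leads to always has f-value H, in both domains.

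A *pass* starts in $p_0$ and ends when FALCONS takes the exit. We say that *round j* begins when FALCONS leaves $p_0$ with

$$h(a)=1-\varepsilon+2j\varepsilon,\qquad h(p_i)=q+1-i+2j\varepsilon\quad(0\le i\le q).$$

Round 0 begins immediately. Let $j<r$, so that $1+2(j+1)\varepsilon\le q$. We show that round j consists of q passes and is followed by round $j+1$.

During the round, $H=q+1+2j\varepsilon<2q=f(y)$, so FALCONS never selects y. When it first reaches $p_q$, we have $f(a)=H$. State a wins the tie against the exit because $\varepsilon+h(a)=1+2j\varepsilon<q$, whereas the corresponding value for the exit is at least $q+1$. FALCONS raises $h(a)$ by 2ε and returns to $p_q$. Now $f(a)=H+2\varepsilon$, so it selects the exit, and it raises $h(p_q)$ by 2ε.

For $i=1,\dots,q-1$, the i-th following pass raises only $h(p_{q-i})$, by 2ε, and takes the exit because H has not changed. The next step in $p_0$ raises H by 2ε, and round $j+1$ begins.

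There are thus at least qr passes. In the first domain, each belongs to a separate trial with at least $2q+1$ unit-cost moves. In the second domain, all belong to the first trial. Finally, in the first domain LRTA\* enters the trap whenever $\varepsilon+h(a)<q$. Each visit raises $h(a)$ by 2ε, so it enters at least r times. ∎

**Undirected domains limit the delay (Theorem 3):** The idea is that a trial with little learning can correct only small errors.

By consistency, $h(s)=1+h(t)$ after the update in a non-goal state s, for every greedy successor t. Since $g(t)\le g(s)+1$, we also have $f(t)\le f(s)$.

Suppose that FALCONS selects a non-greedy successor $s'$. Then $f(s')<f(t)$, and so $g(s')+h(s')<g(t)+h(t)$. We also have $h(s')\ge h(t)+1$ and, since the domain is undirected, $g(t)-g(s')\le2$. Integrality forces equality in both of these. In particular, $g(t)\geq 2$, so s is not the start and the step does not change H. After the update, therefore, $h(s')=h(s)$ and $f(s')\le f(s)-1$.

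Fix a trial, and let $H_0$ be the value of H at its beginning. Split all updates into unit increments. Call an increment *counted* if it is an increment of $h(s)$, or if it is an increment of $g(s)$ made when $g(s)+h(s)\ge H$. Let w be the number of counted increments in the trial.

The f-value of the current state begins at $H_0$ and is never smaller. It increases only through counted increments, by at most one each time, and it decreases with every non-greedy move. Hence there are at most w non-greedy moves.

Let ℓ be the number of moves made so far and $\ell_{end}$ the length of the trial. For the current state s, the quantity $\ell+h(s)$ increases by one with each h-increment and each non-greedy move, and is otherwise constant. Thus, at all times,

$$H_0\le \ell+h(s)\le \ell_{end}\le H_0+2w.$$

Just before an h-increment, the error of the value is

$$gd(s)-h(s)\le \ell_{end}-\ell-h(s)\le2w.$$

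Just before a counted g-increment, it is

$$sd(s)-g(s)\le \ell+h(s)-H_0\le2w.$$

Give weight $1/e$ to an increment made at error e. A trial with $w\ge1$ then collects weight at least $1/2$. Each of the 2n values is incremented at most once at each error in $\{1,\dots,D\}$, so the weight of the whole run is at most $2n(1+\ln D)$. This bounds the number of trials. The bound on the moves follows because $\ell_{end}\le C+2w$ and the values of w sum to at most $E+G$. ∎

## Tolls: A Naive Approach

In Theorem 2, a cheap cycle lets the h-values grow only in tiny increments. An obvious remedy is to add a toll λ > 0 to the cost of every action.

**Tolls change the shortest path:** Suppose that the goal can be reached either by two actions of cost 1 or by one action of cost $2+\lambda/2$. With tolls, the second path is the cheaper one, and so the method converges to a suboptimal path. A toll small enough to preserve shortest paths may be too small to help.

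However, tolls distort a shortest path by at most λn, while they accumulate without limit on a cycle. We use this difference to *prove* that a known path is optimal for the original costs, however large λ is.

## T-FALCONS: The Final Version

T-FALCONS, shown in Figure 2, stores a mark and two further values in each state. The value $u(s)$ is an upper bound on $gd(s)$. The value $k(s)$ is a conditional lower bound: *if $u(s)$ is not yet exact*, then a shortest path from s costs at least $k(s)$ when tolls are included. Once $k(s)$ reaches $u(s)$ plus all tolls that such a path can incur, $u(s)$ must be exact. We call s *solved* if $h(s)=u(s)$.

Several ingredients are known. Upper bounds were used in real-time search by Ishida and Shimbo (1996) and by McMahan, Likhachev, and Gordon (2005). Finished states were labeled by Koenig and Simmons (1993) and by Bonet and Geffner (2003). Limiting hop counts is a familiar cure for counting to infinity in network routing, and forcing a minimum increment is the idea behind the auction algorithm (Bertsekas 1988). To our knowledge, the conditional bound k, and its use both to direct the agent and to certify exact values, is new.

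At the beginning of a run, $k=h_0$, $u(s_{goal})=0$, and all other u-values are ∞. No state is marked, and the register ν, which counts the marked states, is zero. The toll $\lambda\ge0$ may be increased between steps but is never decreased. A constant $\beta\ge0$ determines how much *credit* b the method earns for following f-values.

> 1. $s:=s_{start}$ and $b:=0$.
> 2. If $s=s_{goal}$, update $g(s)$ as in Figure 1 and end the trial. Otherwise, if s is unmarked, mark it and increment ν.
> 3. $u(s):=\min_{t\in succ(s)}(c(s,t)+u(t))$.
> $L:=\{t\in succ(s): c(s,t)+h(t)<u(s)\}$.
> $m:=\min_{t\in L}(c(s,t)+\lambda+k(t))$, or ∞ if L is empty.
> 4. Update $g(s)$ and $h(s)$ as in Figure 1. Then set, in this order,
> $h(s):=\max\big(h(s),\ \min(u(s),\,m-\lambda\nu)\big)$,
> $k(s):=\max\big(k(s),\ h(s),\ \min(m,\,h(s)+\lambda\nu)\big)$.
> Add β times the increase of $k(s)$ to b.
> 5. Determine the candidates by the first case that applies.
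> *Opening:* If no h-value has changed in this trial, all successors are candidates.
> *Exploring:* If s is unsolved, the candidates are the $t\in L$ whose surcharge $\sigma(t):=c(s,t)+\lambda+k(t)-m$ is at most b.
> *Closing:* Otherwise, the candidates are the successors t with $c(s,t)+u(t)=u(s)$.
> 6. Select $s'$ among the candidates by the rule in Step 2 of Figure 1. If exploring, set $b:=b-\sigma(s')$. Set $s:=s'$ and go to 2.

*Figure 2: T-FALCONS*

Thus T-FALCONS still prefers small f-values, but while exploring it must be able to afford the surcharge, which includes the action cost. Each step uses a number of arithmetic operations linear in the number of neighbors.

We also allow the *symbolic toll* $\lambda=\omega$, which exceeds every real number. In this case k, m, σ and b have the form $x+y\omega$ and are stored as pairs of reals. They are added componentwise and compared first by y and then by x. The value ∞ exceeds all such pairs. The lemmas below hold for this ordering without change.

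Let $B:=nC+(1+\beta)E$. For β = 0, this is the travel-cost bound of LRTA\*.

**Theorem 4** *Consider any finite, safely explorable domain with positive real costs and admissible initial values. With each of the following tolls, every trial of T-FALCONS terminates, the run has at most n trials, and its last trial follows a shortest path that all later trials repeat. Let X be the travel cost of the run and M its number of moves.*

*(a) If $\lambda=\omega$, then $M\le(4+\beta)n^2$.*

*(b) If λ is a real constant, then $X+\lambda M\le B+(4+\beta)\lambda n^2$. In particular, $\lambda=D/n$ gives both $X\le(6+2\beta)nD$ and $M\le(6+2\beta)n^2$.*

*(c) Let $0<\delta\le1/2$, and let τ be the sum of the costs and tolls of all moves made so far. If $\lambda:=\delta\tau/((4+\beta)n^2)$ before each step, then*

$$X\le \frac{B}{1-\delta}\qquad\text{and}\qquad M=O\!\left(\frac{n^2}{\delta}\log\frac{2B}{c_{min}}\right).$$

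Setting (a) requires no knowledge of the domain, and setting (c) requires only n. The next theorem shows that the bounds on trials, moves and travel cost in (a) and (b) have the best possible order.

**Theorem 5** *Let $n=4q+2$ with $q\ge2$, and let $D>0$. Consider any method with lookahead one. It may be randomized, have unlimited memory, and know n and D. There is a safely explorable domain with these parameters, uniform costs and zero initial values in which the method needs, in expectation, Ω(n) trials, Ω(n²) moves and Ω(nD) travel cost until it first completes a trial along a shortest path.*

**The values remain admissible:** For the analysis only, fix a tree of shortest paths from all states to the goal. Let $v(s)\le\nu$ be the number of marked states on the tree path from s, including s.

**Lemma 2** *The u-values never increase, the h- and k-values never decrease, and the g-values remain admissible. Between steps, every state s satisfies*

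1. $h(s)\le gd(s)\le u(s)$;
2. $h(s)\le k(s)\le h(s)+\lambda\nu$;
3. *if $u(s)>gd(s)$, then $k(s)\le gd(s)+\lambda v(s)$.*

*Proof.* The g-values are updated as in FALCONS, and h and k are monotone by construction. By induction, $u(s)\ge gd(s)$. Also by induction, $u(s)$ never increases, because its old value is either ∞ or the same minimum evaluated at earlier u-values.

Properties 1–3 hold initially and survive any increase of λ, ν or v. Consider the updates in a non-goal state s, and distinguish two cases by the new value of $u(s)$.

If $u(s)=gd(s)$, then $\min(u(s),m-\lambda\nu)\le gd(s)$. Hence Property 1 is preserved, and Property 3 is vacuous.

If $u(s)>gd(s)$, let t be the successor of s in the tree. Then

$$c(s,t)+h(t)\le c(s,t)+gd(t)=gd(s)<u(s)\le c(s,t)+u(t).$$

This shows both that $t\in L$ and that $u(t)>gd(t)$. Since s is marked, $v(s)=v(t)+1$. Property 3 for t now gives

$$m\le c(s,t)+\lambda+gd(t)+\lambda v(t)=gd(s)+\lambda v(s).$$

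Hence $m-\lambda\nu\le gd(s)$, which preserves Property 1. The new $k(s)$ is at most the largest of m, the new $h(s)$, and the old $k(s)$. The first two are at most $gd(s)+\lambda v(s)$. So is the third, by Property 3, because the old $u(s)$ also exceeded $gd(s)$. Thus Property 3 is preserved.

In both cases, each of the three terms that define the new $k(s)$ is at most $h(s)+\lambda\nu$, and one of them is $h(s)$. This gives Property 2. ∎

It follows that solved states stay solved and have exact values. The h-values are real even with the symbolic toll, since they lie between 0 and the goal distances.

In an exploring step, we have $u(s)>h(s)\ge\min(u(s),m-\lambda\nu)$. Thus $m\le h(s)+\lambda\nu$, and Step 4 ensures that

$$k(s)\ge m.\tag{1}$$

In particular, m is finite, so some state in L has surcharge zero. Since b is never negative, there is always a candidate.

**Every trial but the last solves a state:** By Lemma 2, T-FALCONS satisfies the hypotheses of Lemma 1. The next lemma describes the remainder of a trial.

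**Lemma 3** *A trial consists of opening steps, then exploring steps, then closing steps. The closing steps follow a shortest path to the goal. Every completed trial that is not quiet solves a previously unsolved state.*

*Proof.* Opening steps come first by definition. A closing step from s to t satisfies

$$gd(s)=u(s)=c(s,t)+u(t)\ge c(s,t)+gd(t)\ge gd(s).$$

Hence t lies on a shortest path from s, and $u(t)=gd(t)$. If t is not the goal, the predecessor term in the update of FALCONS next raises $h(t)$ to $h(s)-c(s,t)=gd(t)$. Then t is solved, and the next step is again a closing step.

An exploring step from s to t satisfies $c(s,t)+h(t)<u(s)\le c(s,t)+u(t)$. It therefore enters an unsolved state, and never the goal. So a completed trial that is not quiet has a first closing step. Either its state was entered by an exploring step, or this step makes the first change of an h-value in the trial. In both cases, the state was unsolved before the step and is solved after it. ∎

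**Learning pays for the moves:** The *charge* of a move is its cost plus the toll in force during its step.

**Lemma 4** *Consider any finite initial part of a run, ending with a move whose toll is Λ. It contains at most n trials, counting an unfinished one, and its total charge is at most $B+(4+\beta)\Lambda n^2$.*

*Proof.* The goal is solved from the beginning. By Lemma 3, at most $n-1$ completed trials are not quiet, which proves the first claim.

Fix one trial, possibly unfinished, and let K be the total increase of the k-values during it. We show that its charge is at most

$$C+3\Lambda n+(1+\beta)K.\tag{2}$$

By Lemmas 1 and 3, neither the opening nor the closing repeats a state. Their tolls therefore sum to at most $2\Lambda n$. If the trial has only opening steps, its travel cost is at most C by Lemma 1, and (2) holds.

Otherwise, let $z_0$ be the state of its first step after the opening, and let $z_0\to z_1\to\dots\to z_j$ be its exploring moves, where $j\ge0$. Let $k_i^-$ and $k_i^+$ be the k-values of $z_i$ before and after the updates of that visit. If the part of the run ends on arrival in $z_j$, set $k_j^+:=k_j^-$.

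By Lemma 1, the travel cost of the opening is at most $C-h(z_0)$, where $h(z_0)$ is taken on arrival. By Property 2, this is at most

$$C+\Lambda n-k_0^-.$$

By (1) and the definition of the surcharge, the exploring move from $z_i$ has charge at most $k_i^+-k_{i+1}^-$ plus its surcharge. The surcharges are paid from the credit and so sum to at most βK. The exploring moves thus have total charge at most

$$k_0^--k_j^++\sum_{i=0}^{j}(k_i^+-k_i^-)+\beta K\ \le\ k_0^--k_j^++(1+\beta)K.$$

If the closing has begun, then $z_j$ is solved, and the travel cost of the closing is at most $gd(z_j)=h(z_j)\le k_j^+$. Otherwise this cost is $0\le k_j^+$. Adding the three bounds and the tolls $2\Lambda n$ gives (2).

By Properties 1 and 2, every state has $k(s)\le gd(s)+\Lambda n$. The values of K for all trials therefore sum to at most $E+\Lambda n^2$. Summing (2) over at most n trials yields

$$nC+3\Lambda n^2+(1+\beta)(E+\Lambda n^2)=B+(4+\beta)\Lambda n^2.\qquad∎$$

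**T-FALCONS converges quickly (Theorem 4):** We bound the number of moves of every finite initial part of the run. It follows that the run is finite. Lemma 4 then bounds its trials, and Lemma 1 gives the claim about the last one.

(a) Lemma 4 gives $X+\omega M\le B+(4+\beta)\omega n^2$. Comparing the coefficients of ω proves the bound.

(b) The first inequality is Lemma 4, and it bounds M because $X\ge c_{min}M$. For $\lambda=D/n$, its right side is at most $(6+2\beta)nD$, since $B\le(2+\beta)nD$. Both remaining bounds follow.

(c) The toll never decreases. Lemma 4 gives $\tau\le B+\delta\tau$, and so $X\le\tau\le B/(1-\delta)\le 2B$. After the first move, $\tau\ge c_{min}$. Every further move multiplies τ by at least $1+\rho$, where $\rho:=\delta/((4+\beta)n^2)$. Hence

$$M\le 1+\frac{\ln(2B/c_{min})}{\ln(1+\rho)}\le 1+\frac{2}{\rho}\ln\frac{2B}{c_{min}}.\qquad∎$$

**No method with lookahead one is asymptotically faster (Theorem 5):** Take a directed corridor from the start $p_0$ to $p_q$, followed by q branches $p_q\to a_i\to y_i\to z_i\to s_{goal}$. For one uniformly random index j, add the action $a_j\to z_j$. All actions cost $D/(q+3)$. The domain has $4q+2$ states, its largest start or goal distance is D, and its only shortest path uses branch j.

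The added action is visible only from $a_j$ and $z_j$. Fix the random choices of the method. Until it enters branch j, it behaves as it would without the added action, and so it tries the branches in an order that does not depend on j. Each trial enters only one branch. Averaged over j, the method thus needs at least $(q+1)/2$ trials to enter branch j.

Averaging over the random choices as well shows that some fixed j forces this many trials in expectation. Each trial has at least $q+3$ moves and costs at least D. ∎

## Discussion of Results and Future Work

Table 2 compares the guarantees for arbitrary positive costs, with β = 0.

| method | trials | moves | travel cost |
|---|---|---|---|
| LRTA\* | ≤ n | not bounded in n | ≤ nC + E |
| FALCONS | not bounded in n | not bounded in n | not O(nD) |
| T-FALCONS, λ = ω | ≤ n | ≤ 4n² | ≤ 4n² times the largest cost |
| T-FALCONS, λ = D/n | ≤ n | ≤ 6n² | ≤ 6nD |
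| T-FALCONS, growing toll | ≤ n | $O(\delta^{-1}n^2\log(nD/c_{min}))$ | ≤ (nC + E)/(1 − δ) |
| any method, worst case | Ω(n) | Ω(n²) | Ω(nD) |

*Table 2: Bounds for a Run*

The number of moves matters because every move requires planning, however cheap the action is. If costs are execution times and one planning step takes time λ, then $X+\lambda M$ is the total time to convergence, a measure also used by Bulitko and Lee (2006). Theorems 4(b) and 5 show that its optimal worst-case value is $\Theta(nD+\lambda n^2)$. T-FALCONS attains this by using its own planning time as the toll, without knowing n or D. For any λ > 0, the domains of Theorem 2, divided by R, show that this time is unbounded for LRTA\* and FALCONS even when n and D are fixed.

For unit costs, LRTA\* already has the optimal worst-case order. There, T-FALCONS improves on FALCONS but not on LRTA\*. Our bounds also do not show that β > 0 helps. They show that following f-values within the credit costs at most a constant factor in the guarantees. We have not evaluated T-FALCONS experimentally.

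Three questions remain open. We do not know whether O(n²) moves and O(nD) travel cost can be achieved simultaneously without an estimate of D/n. We do not know whether the logarithm in Theorem 3 is necessary. Finally, our proofs are restricted to deterministic domains, because they rely on optimal behavior never visiting a state twice, and we do not know how to extend them to probabilistic ones.

## Conclusions

We turned the convergence theorem for FALCONS into tight worst-case bounds for integer costs and values, and found that its successor-selection rule can delay learning considerably. We then restricted this rule and added an upper bound and a conditional lower bound to each state. Under the original assumptions and with the original lookahead, the resulting method converges to a shortest path within n trials and 4n² moves, whatever the action costs are. Both bounds are optimal up to constant factors.
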